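\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Eb}{\overline{\mathbb E}}
\newcommand{\HH}{\mathsf H}
\newcommand{\II}{\mathsf I}
\newcommand{\one}{\mathbf 1}
\newcommand{\RI}{R_{\mathrm I}}
\newcommand{\RS}{R_{\mathrm S}}
\newcommand{\KI}{K_{\mathrm I}}
\newcommand{\KS}{K_{\mathrm S}}
\newcommand{\Te}{T_{\mathrm{ep}}}
\newcommand{\Tl}{T_{\mathrm{lev}}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\allowdisplaybreaks

\title{Exact Delay--Communication Tradeoffs for Load Balancing\\ in Many-Server Heavy Traffic}
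\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a discrete-time system of $n$ heterogeneous single-server queues with bounded i.i.d.\ arrivals and services, and ask how much a dispatcher must learn from the servers to achieve a given mean delay. We let $n\to\infty$ with capacity slack $\epsilon=o(1/n)$, arrival variance $O(n)$, and service means and variances bounded away from zero. Policies may use the system parameters, unlimited memory and shared randomness. We consider two costs: the entropy rate of the feedback, which may be encoded jointly for all servers, and the rate at which the dispatcher samples the service records of individual servers. In both cases, the least cost of a mean delay $1+\gamma$ times that of a pooled server is asymptotic to an explicit factor times $\int_0^\infty e^{-u}(\gamma+u)^{-2}du$. For entropy, the factor involves the first zero of the Airy function. In particular, heavy-traffic delay optimality is achievable if and only if the budget is $\omega(\epsilon^2)$ bits per job, or $\omega(\epsilon^2\log n)$ samples per job. We also find the limiting queue length distribution of all policies that attain the tradeoff. Relative queue lengths have a squared Airy density for the first cost and a triangular density for the second.
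\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A dispatcher that feeds many parallel servers can make them perform like one fast server, provided that it knows enough about their queues. Join-the-Shortest-Queue (JSQ) achieves this in heavy traffic, but it consults every queue at every decision. In a large system this feedback is expensive, and much of the load balancing literature is a search for policies that keep the delay of JSQ with less of it. Each such policy shows that a certain amount of communication is enough. It leaves open how much is needed, and what delay is possible on a smaller budget.

In this paper we settle both questions in a many-server heavy-traffic regime, for two ways of measuring communication. We obtain the whole tradeoff curve, with its constants, by proving a lower bound for all policies and constructing policies that meet it. We first review the work that leads to this problem.

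Let $\epsilon$ be the difference between the total service rate and the arrival rate. JSQ is delay optimal as $\epsilon\to0$, both for a fixed number $n$ of servers \cite{ES} and when $n$ grows slowly enough \cite{HM}. For fixed $n$, so are suitable threshold policies \cite{ZTS} and policies driven by local estimates \cite{ZSW}. Our starting point is the Skip-the-Longest-Queues policy ($k$-SLQ-$d$) of Luo and Zubeldia \cite{LZ}, which exploits the slow motion of long queues to sample them only rarely. They prove it delay optimal with $\omega(\sqrt\epsilon)$ messages per job for fixed $n$. In the many-server regime their guarantee needs $\epsilon=o(n^{-11})$ and $\omega(n^{9/2}\sqrt\epsilon)$ messages per job. The $\sqrt\epsilon$ condition is extended to a large family of policies in \cite{LZ2}. For a fixed number of exponential servers, Mendelson and Kuang \cite{MK} show that server-initiated messages at rate $O(1/u^2)$ keep the dispatcher's estimation error below $u$. They also show that an error below the diffusion scale gives optimality over finite horizons. Together, these results anticipate the scale $\epsilon^2$ on the side of sufficiency. Sparse feedback is also studied at fixed load \cite{BBL,BZB}, and recent work treats the scheduling of probes \cite{CM} and the effect of routing information on stationary limits \cite{You}. The impossibility results of Gamarnik, Tsitsiklis and Zubeldia \cite{GTZ1,GTZ2} concern vanishing delay and stability when the dispatcher's memory is limited. None of these works determines the best heavy-traffic delay for a given budget.

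A parallel literature studies control over a link of limited rate. For linear systems with quadratic cost, the tradeoff is known in the scalar Gaussian case and is bounded in general \cite{TSM,KH}. For nonlinear systems, Atay, Chandrasekaran and Kostina \cite{ACK1,ACK2} characterize the minimum rate, up to logarithmic terms, by an information-theoretic optimization problem. Our first theorem solves a problem of this type explicitly, in a queueing system of growing dimension.

\subsection{Our contribution}

We use the queueing model of \cite{LZ}, with $n\to\infty$, $\epsilon=o(1/n)$, and service variances bounded away from zero. Unlike $k$-SLQ-$d$, our policies may use the arrival and service distributions, unlimited memory, and randomness shared with the servers. Two observations explain the results.
\begin{itemize}
\item[(i)] Feedback is needed to keep the queues away from zero, and not to keep them equal. Its cost is proportional to the inverse square of the total backlog, and the constant depends on how that backlog is spread over the servers.
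\item[(ii)] The backlog moves much more slowly than any one queue, and the dispatcher can raise it by letting servers idle. On a limited budget it is best to hold the backlog above a floor, which it then exceeds by an exponential amount.
\end{itemize}
Let $m$ be the heavy-traffic mean backlog of the pooled system, let $\sigma_i^2$ be the service variances, and let $-a=-2.3381\ldots$ be the first zero of the Airy function $\Ai$. Define
\begin{equation}\label{eq:kappa}
\kappa=\frac1{m^2}\Big(\sum_{i=1}^n\sigma_i^{2/3}\Big)^3,
\qquad
\Phi(\gamma)=\int_0^\infty\frac{e^{-u}}{(\gamma+u)^2}\,du .
\end{equation}
Under the assumptions of Section \ref{sec:model}, and for each fixed $\gamma>0$, we prove the following.
\begin{enumerate}
\item The least feedback entropy compatible with mean backlog $(1+\gamma)m$ is asymptotic to $\frac{8a^3}{27}\kappa\,\Phi(\gamma)$ nats per slot. The lower bound covers every protocol, including those that signal through timing or silence. The matching policy uses one encoder that observes all servers.
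\item If the dispatcher learns only by sampling servers, as adaptively as it likes, the least number of samples per slot is asymptotic to $\frac89\kappa\,\Phi(\gamma)\log n$. In the matching policy a sampled server reports its queue length and a service counter.
\item Delay optimality is therefore achievable exactly when the budget per job is $\omega(\epsilon^2)$ bits, or $\omega(\epsilon^2\log n)$ samples.
\item All policies that attain one of these tradeoffs have the same explicit limiting queue length distribution. Even for identical servers, their queues do not become equal.
\end{enumerate}

For the lower bounds, we bound the cost of an arbitrary policy by a functional of its limiting queue length distribution, and then minimize the functional. For entropy, the argument combines an entropy recursion in the spirit of \cite{KH} with a discrete form of de Bruijn's identity, and the functional is Fisher information in Huber's variational form \cite{Huber}. Its minimizer is the classical Airy ground state \cite{VS}, whose square is also the stationary density of the Ferrari--Spohn diffusion \cite{FS}. The backlog is handled by a stochastic decomposition of the kind found in \cite{KW}. Our policies are discrete-review policies with safety stocks, an idea that we take from \cite{Harrison}. The entropy-optimal one replaces the true service record by a simulated record that is cheaper to describe, and transmits it by the rejection sampling method of \cite{HJMR}.

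\subsection{Basic notation}

Vectors are bold, and $z_\Sigma=\sum_i z_i$. We write $z^\pm=\max\{\pm z,0\}$ and $\|X\|=(\EE X^2)^{1/2}$. Logarithms are natural, so entropy $\HH$ and mutual information $\II$ are in nats. Convergence in law is denoted by $\Rightarrow$, and $\mathcal E$ is an exponential random variable of mean one. Unless stated otherwise, asymptotic notation refers to $n\to\infty$, and $C$ is a positive constant that does not depend on $n$ and may change from line to line.

\section{Queueing model and dispatching policies}\label{sec:model}

\subsection{Discrete-time queueing model}

There are $n$ queues with infinite buffers, initially empty. In slot $t$, a batch of $A(t)$ jobs arrives and joins one queue, indicated by a coordinate vector $\mathbf Y(t)$. Server $i$ then completes up to $S_i(t)$ jobs. Thus
\[
\mathbf Q(t+1)=\big[\mathbf Q(t)+A(t)\mathbf Y(t)-\mathbf S(t)\big]^+
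=\mathbf Q(t)+A(t)\mathbf Y(t)-\mathbf S(t)+\mathbf U(t),
\]
where $\mathbf U(t)$ is the unused service. The sequences $A,S_1,\dots,S_n$ are independent, and each is i.i.d.\ with values in the nonnegative integers. The batch size has mean $n\lambda$ and variance $n\sigma_\lambda^2$, and $S_i(t)$ has mean $\mu_i$ and variance $\sigma_i^2$. All of these laws may depend on $n$. Throughout the paper we assume that
\begin{equation}\label{eq:ass}
A(t)\le nA_{\max},\qquad S_i(t)\le S_{\max},\qquad \sigma_\lambda\le\sigma_{\max},\qquad \mu_i\ge\mu_{\min},\qquad \sigma_i\ge\sigma_{\min}
\end{equation}
for positive constants independent of $n$, and that
\begin{equation}\label{eq:regime}
\epsilon:=\mu_\Sigma-n\lambda>0,\qquad n\epsilon\to0 .
\end{equation}
The heavy-traffic mean backlog of a single server with service $S_\Sigma(t)$ is $m:=v/(2\epsilon)$, where $v=n\sigma_\lambda^2+\sum_i\sigma_i^2$ (see \cite{ES}). We scale the queues using
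\[
w_i=\frac{\sigma_i^{2/3}}{\sum_j\sigma_j^{2/3}},\qquad x_i=w_im,\qquad x=\frac mn,\qquad
y(t)=\frac{Q_\Sigma(t)}m,\qquad q_i(t)=\frac{Q_i(t)}{x_i}.
\]
With $\kappa$ as in \eqref{eq:kappa}, the following relations will be used repeatedly:
\begin{equation}\label{eq:scales}
\frac{\sigma_i^2}{x_i^2}=\kappa w_i,\qquad x_i\asymp x\asymp\frac1\epsilon,\qquad \frac xn\to\infty,\qquad \kappa\asymp\frac n{x^2},\qquad \frac m\epsilon\asymp nx^2 .
\end{equation}

\subsection{Dispatching policies}

Let $\omega$ be a random seed, independent of the arrivals and services and known to all parties, and let $\mathcal F_t=\sigma(\omega,A(s),\mathbf S(s):s<t)$. At the start of slot $t$ the dispatcher receives \emph{feedback} $F(t)$, an $\mathcal F_t$-measurable variable with countably many values. Its knowledge before slot $t$ is
\[
\mathcal H_t=\sigma\big(\omega,F(s),A(s):s<t\big),
\]
and its action $\mathbf Y(t)$ must be $\mathcal H_{t+1}$-measurable. A \emph{policy} $\pi$ is any such choice of feedback and actions. Its performance is
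\[
D(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\EE\,y(t).
\]
In view of Little's law, we call $D$ the \emph{delay ratio}. A sequence of policies is \emph{delay optimal} if $D(\pi_n)\to1$.

\subsubsection{Communication overhead}

The \emph{information rate} of a policy is
\[
\RI(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\HH\big(F(t)\mid\mathcal H_t\big).
\]
The absence of a message is one possible value of $F(t)$, so information carried by silence, as in \cite{BZB}, is counted. If, given $\mathcal H_t$, the feedback is a word of a binary prefix-free code, then $\RI$ is at most $\log2$ times the mean number of bits per slot. Our policy has this form, so Theorem \ref{thm:info} also holds when these bits are counted.

In a \emph{sampling policy}, the feedback is produced as follows. At the start of a slot, the dispatcher samples any number of servers, possibly none, one after another. Each choice, including the choice to stop, may depend on $\mathcal H_t$ and on the replies so far. A server $i$ sampled in slot $t$ returns its service record $(S_i(s))_{s<t}$, from which the dispatcher can compute $Q_i(t)$. With $N(t)$ the number of samples in slot $t$, the \emph{sampling rate} is
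\[
\RS(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\EE N(t).
\]
In the accounting of \cite{LZ}, this is $2\RS/(n\lambda)$ messages per job. JSQ, Power-of-$d$-Choices with or without memory, and $k$-SLQ-$d$ are all sampling policies. Our own sampling policy uses only two numbers from a reply, namely $Q_i(t)$ and $\sum_{s<t}S_i(s)$.

\section{Main results}

The function $\Phi$ in \eqref{eq:kappa} is a strictly convex, decreasing bijection of $(0,\infty)$. We extend it by $\Phi(0)=\infty$ and $\Phi(\infty)=0$. It satisfies
\begin{equation}\label{eq:Phi}
\Phi(\gamma)=\EE(\gamma+\mathcal E)^{-2},\qquad \Phi'(\gamma)=\Phi(\gamma)-\gamma^{-2}.
\end{equation}
All the results below remain valid along subsequences of $n$.

\subsection{Optimal delay under a communication budget}

\begin{theorem}\label{thm:info}
Assume \eqref{eq:ass} and \eqref{eq:regime}, and let $\KI=\frac{8a^3}{27}\kappa$. If $r_n\ge0$ and $r_n/\KI\to\theta\in[0,\infty]$, then
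\[
\lim_{n\to\infty}\ \inf\big\{D(\pi):\RI(\pi)\le r_n\big\}=1+\Phi^{-1}(\theta).
\]
\end{theorem}

\begin{theorem}\label{thm:samp}
Assume \eqref{eq:ass} and \eqref{eq:regime}, and let $\KS=\frac89\kappa\log n$. If $r_n\ge0$ and $r_n/\KS\to\theta\in[0,\infty]$, then
\[
\lim_{n\to\infty}\ \inf\big\{D(\pi):\pi\text{ is a sampling policy and }\RS(\pi)\le r_n\big\}=1+\Phi^{-1}(\theta).
\]
\end{theorem}

The lower bounds are proved in Section \ref{sec:lower} and the upper bounds in Section \ref{sec:upper}.

For a given slack, both tradeoffs depend on the servers only through their variances. Thus unequal speeds, when they are known, cost no extra communication to first order.

\subsection{Delay optimality in many-server heavy traffic}

Since $\kappa\asymp n\epsilon^2$, the two theorems give the following.

\begin{corollary}\label{cor:threshold}
Assume \eqref{eq:ass} and \eqref{eq:regime}. A delay optimal sequence of policies with $\RI\le r_n$ exists if and only if $r_n/(n\epsilon^2)\to\infty$. A delay optimal sequence of sampling policies with $\RS\le r_n$ exists if and only if $r_n/(n\epsilon^2\log n)\to\infty$.
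\end{corollary}

As $\Theta(n)$ jobs arrive per slot, the thresholds per job are $\epsilon^2$ and $\epsilon^2\log n$. At a constant multiple of the threshold, the best delay ratio tends to a number in $(1,\infty)$. At a budget of smaller order, it diverges.

\begin{remark}
The range $\epsilon=o(1/n)$ is essentially the largest one for this model. At least $A-jS_{\max}$ jobs of a batch of size $A$ are still present $j$ slots after it arrives. Summing over $j$ shows that, in heavy traffic, the mean backlog is $\Omega(n^2)$ under every policy. Hence $D=\Omega(n\epsilon)$, and the delay ratio diverges when $n\epsilon\to\infty$, even with full information.
\end{remark}

\subsection{Queue lengths under optimal policies}

Let $\Xi_{\mathrm I}$ have density proportional to $\Ai(\frac{2a}3u-a)^2$ on $u\ge0$, and let $\Xi_{\mathrm S}$ have density $\frac89u$ on $0\le u\le\frac32$. Both have mean one, and we take them independent of $\mathcal E$. From now on $(R,K,\Xi)$ stands for either $(\RI,\KI,\Xi_{\mathrm I})$ or $(\RS,\KS,\Xi_{\mathrm S})$. In the second case all policies are sampling policies.

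\begin{theorem}\label{thm:shape}
Assume \eqref{eq:ass} and \eqref{eq:regime}. Let $\gamma\in(0,\infty)$, and let $\pi_n$ be policies with
\[
\limsup_n D(\pi_n)\le1+\gamma\qquad\text{and}\qquad\limsup_n R(\pi_n)/K\le\Phi(\gamma).
\]
There are integers $T_n^0$ such that the following holds whenever $T_n\ge T_n^0$. Choose a slot $t$ uniformly from $\{0,\dots,T_n-1\}$ and a server $i$ with probability $w_i$, independently of each other and of the system. Then
\[
\big(y(t),q_i(t)\big)\Rightarrow\big(\gamma+\mathcal E,\ (\gamma+\mathcal E)\,\Xi\big).
\]
\end{theorem}

The proof is given in Section \ref{sec:lower}. Such policies exist by Theorems \ref{thm:info} and \ref{thm:samp}.

Proofs of delay optimality often rest on State Space Collapse onto a line, as in \cite{ES,LZ}. In contrast, Theorem \ref{thm:shape} and Fatou's lemma give
\[
\liminf_n\ \frac1m\,\EE\sum_{j=1}^n\big|Q_j(t)-w_jQ_\Sigma(t)\big|\ \ge\ (1+\gamma)\,\EE|\Xi-1| .
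\]
For identical servers the left side is the scaled $\ell_1$-norm of the component of $\mathbf Q$ perpendicular to the diagonal. The right side stays positive as $\gamma\downarrow0$. So a policy that uses its budget optimally keeps the queues unequal, however close to one its target delay ratio is.

\subsection{Bits versus samples for homogeneous systems}

If $\sigma_i=\sigma$ for all $i$, then $\kappa=4n\epsilon^2\sigma^2/(\sigma_\lambda^2+\sigma^2)^2$. A delay ratio of $1+\gamma$ then costs about $5.46\,\kappa\,\Phi(\gamma)$ bits per slot, or $0.89\,\kappa\,\Phi(\gamma)\log n$ samples per slot. Table \ref{tab:Phi} gives some values of $\Phi$. The exchange rate is the same at every point of the curve: one sample is worth $a^3/(3\log n)$ nats of optimally chosen feedback. This tends to zero although a sample reveals everything about a server. The reason is that a sampling dispatcher must protect each unobserved queue against a fluctuation of probability about $1/n$, whereas an encoder can report such a fluctuation when it occurs.

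\begin{table}[htbp]
\centering
\begin{tabular}{|l|r|r|r|r|r|}
\hline
Delay ratio $1+\gamma$ & 1.01 & 1.1 & 1.5 & 2 & 3\\
\hline
Normalized cost $\Phi(\gamma)$ & 95.9 & 7.99 & 1.08 & 0.404 & 0.139\\
\hline
\end{tabular}
\caption{The limiting tradeoff curve.}\label{tab:Phi}
\end{table}

\section{Proof of the lower bounds and of Theorem \ref{thm:shape}}\label{sec:lower}

We prove the following statement. Applied along subsequences, it gives the lower bounds in Theorems \ref{thm:info} and \ref{thm:samp}. It also contains Theorem \ref{thm:shape}.

\begin{proposition}\label{prop:lower}
Suppose that $\limsup_nD(\pi_n)\le1+\gamma<\infty$. Then $\gamma\ge0$. If also $\theta:=\limsup_nR(\pi_n)/K<\infty$, then $\theta\ge\Phi(\gamma)$, and in case of equality the conclusion of Theorem \ref{thm:shape} holds.
\end{proposition}

\subsection{The limiting distribution}

We examine the system over windows of $B=\lceil x^2\log n\rceil$ slots. These are long for a single queue and short for the total backlog.

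Fix $n$ with $D(\pi_n)<\infty$. The mean backlog starts at zero and grows by at most $nA_{\max}$ per slot. Hence $(\EE Q_\Sigma(T))^2\le2nA_{\max}\sum_{t\le T}\EE Q_\Sigma(t)$, which is $O(T)$ as $T\to\infty$. It follows that $\EE\sum_{t<T}U_\Sigma(t)=\epsilon T+\EE Q_\Sigma(T)=\epsilon T+o(T)$. We can therefore choose $T_n^0\ge nB$ such that every $T_n\ge T_n^0$ satisfies
\begin{equation}\label{eq:horizon}
\sum_{t<T_n}\EE y(t)\le T_n\Big(D+\frac1n\Big),\quad
\sum_{t<T_n+B}\EE U_\Sigma(t)\le2\epsilon T_n,\quad
\sum_{t<T_n+B}c(t)\le T_n\Big(R+\frac Kn\Big).
\end{equation}
Here $c(t)$ is $\HH(F(t)\mid\mathcal H_t)$ or $\EE N(t)$, according to the cost considered.

Let $\Eb$ denote expectation followed by three independent averages: over $t_0$ uniform in $\{0,\dots,T_n-1\}$, over $t-t_0$ uniform in $\{0,\dots,B-1\}$, and over $i$ with weights $w_i$. Since $\sum_iw_iq_i(t_0)=y(t_0)$, the pairs $(y(t_0),q_i(t_0))$ are tight under $\Eb$. We pass to any subsequence along which they converge in law, and call the limit $(\hat y,\hat q)$.

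Let $L_j$ be the unused service of server $j$ in the window $[t_0,t_0+B)$. By \eqref{eq:horizon},
\begin{equation}\label{eq:idle}
\Eb L_\Sigma\le2\epsilon B=O(x\log n).
\end{equation}
Hence $\Eb|y(t)-y(t_0)|\le(\sqrt{vB}+3\epsilon B)/m\to0$. The laws of $t$ and $t_0$ are within $1/n$ in total variation. Therefore
\begin{equation}\label{eq:conv}
\big(y(t_0),q_i(t)\big)\Rightarrow(\hat y,\hat q)\qquad\text{under }\Eb .
\end{equation}

\begin{lemma}\label{lem:workload}
We have $\EE[\hat q\mid\hat y]\le\hat y$. Moreover, $\hat y$ has the law of $\Gamma+\mathcal E$, where $\Gamma\ge0$ is independent of $\mathcal E$ and $\EE\Gamma\le\gamma$.
\end{lemma}

\begin{proof}
Let $\varphi\in C_c^\infty(\mathbb R)$ be nonnegative. We have $\Eb[q_i(t_0)\varphi(y(t_0))]=\Eb[y(t_0)\varphi(y(t_0))]$. Fatou's lemma gives $\EE[\hat q\varphi(\hat y)]\le\EE[\hat y\varphi(\hat y)]$, which proves the first claim.

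Let $G$ be a primitive of $\varphi$, so $G$ is bounded and nondecreasing. We have $y(s+1)\ge y(s)+\zeta$, where $\zeta=(A(s)-S_\Sigma(s))/m$ is independent of $y(s)$ and
\[
\EE\zeta=-\frac\epsilon m,\qquad \frac12\EE\zeta^2=\frac\epsilon m(1+o(1)),\qquad|\zeta|\le\frac Cx .
\]
By Taylor's theorem, uniformly in $s$,
\[
\EE G(y(s+1))-\EE G(y(s))\ge\frac\epsilon m\Big(\EE\big[(\varphi'-\varphi)(y(s))\big]-o(1)\Big).
\]
Sum over $s<T_n$. Since $T_n\epsilon/m\to\infty$, we get $\EE[(\varphi-\varphi')(\hat y)]\ge0$.

A nonnegative distribution is a measure. So there is a Radon measure $\nu$, supported on $[0,\infty)$, with $\EE[(\varphi-\varphi')(\hat y)]=\int\varphi\,d\nu$ for all $\varphi\in C_c^\infty(\mathbb R)$. By smooth truncation this extends to $\varphi(z)=e^{-uz}$ for $u\ge0$, and gives
\[
\EE e^{-u\hat y}=\frac1{1+u}\int e^{-uz}\,\nu(dz).
\]
Taking $u=0$ shows that $\nu$ is a probability measure, and we let $\Gamma$ have law $\nu$. Finally, $1+\EE\Gamma=\EE\hat y\le1+\gamma$ by \eqref{eq:horizon} and Fatou's lemma.
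\end{proof}

\subsection{The cost of information}

\begin{lemma}\label{lem:info}
For every $f\in C_c^\infty(\mathbb R^2)$,
\[
\liminf_n\frac{\RI(\pi_n)}\kappa\ge\EE\Big[\partial_qf(\hat y,\hat q)-\frac12f(\hat y,\hat q)^2\Big].
\]
\end{lemma}

\begin{proof}
Fix $t_0$. Let $V_1,\dots,V_n$ be uniform on $\{0,\dots,\lfloor x/\log n\rfloor\}$, independent of each other and of the system. For $t\ge t_0$ define
\[
\mathbf X(t)=\mathbf Q(t_0)+\mathbf V+\sum_{s=t_0}^{t-1}\big(A(s)\mathbf Y(s)-\mathbf S(s)\big),\qquad
\mathcal G_t=\mathcal H_t\vee\mathcal F_{t_0},\qquad e(t)=\HH(\mathbf X(t)\mid\mathcal G_t).
\]
We have $e(t_0)\ge n\log(x/\log n)$. Given $\mathcal G_{t_0+B}$, the variable $X_i(t_0+B)$ is a known translate of $V_i-\sum_sS_i(s)$. This is an integer variable of variance $O(B)$, so its entropy is at most $\log(C\sqrt B)$. Thus
\begin{equation}\label{eq:boundary}
e(t_0+B)-e(t_0)\le Cn\log\log n=o(\kappa B).
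\end{equation}

Consider one slot $t$, and write $\mathbf X=\mathbf X(t)$ and $\mathbf S=\mathbf S(t)$. The vector $A(t)\mathbf Y(t)$ is $\mathcal G_{t+1}$-measurable, and $\mathbf S$ is independent of $(\mathbf X,\mathcal G_{t+1})$. Hence
\begin{align}
e(t+1)&=\HH(\mathbf X-\mathbf S\mid\mathcal G_{t+1})
=\HH(\mathbf X\mid\mathcal G_{t+1})+\II(\mathbf S;\mathbf X-\mathbf S\mid\mathcal G_{t+1})\notag\\
&\ge e(t)-\HH(F(t)\mid\mathcal H_t)+\II(\mathbf S;\mathbf X-\mathbf S\mid\mathcal G_{t+1}).\label{eq:recursion}
\end{align}
The inequality holds because $A(t)$ is independent of $(\mathbf X,\mathcal G_t,F(t))$, and revealing $F(t)$ lowers the entropy by at most $\HH(F(t)\mid\mathcal G_t)\le\HH(F(t)\mid\mathcal H_t)$.

The last term of \eqref{eq:recursion} is the mean relative entropy of the law of $\mathbf S$ given $(\mathbf X-\mathbf S,\mathcal G_{t+1})$ with respect to its unconditional law, which is a product. Let $f_i(z)=f(y(t_0),z/x_i)/x_i$, and let
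\[
\Lambda_i(u)=\log\EE e^{u(\mu_i-S_i)}=\tfrac12\sigma_i^2u^2+O(|u|^3).
\]
Then
\begin{align*}
\II(\mathbf S;\mathbf X-\mathbf S\mid\mathcal G_{t+1})
&\overset{(a)}\ge\sum_i\EE\Big[(\mu_i-S_i)f_i(X_i-S_i)-\Lambda_i\big(f_i(X_i-S_i)\big)\Big]\\
&\overset{(b)}=\sum_i\sigma_i^2\,\EE\Big[f_i'(X_i)-\frac12f_i(X_i)^2\Big]+O(nx^{-3})\\
&\overset{(c)}=\kappa\sum_iw_i\,\EE\Big[\Big(\partial_qf-\frac12f^2\Big)\big(y(t_0),X_i/x_i\big)\Big]+o(\kappa).
\end{align*}
Here (a) is the Donsker--Varadhan inequality. Step (b) uses $f_i=O(1/x)$, the expansion $f_i(X_i-S_i)=f_i(X_i)-S_if_i'(X_i)+O(x^{-3})$, and the independence of $S_i$ from $(X_i,y(t_0))$. Step (c) follows from \eqref{eq:scales}.

Sum \eqref{eq:recursion} over the window, divide by $\kappa B$, and average over $t_0$. By \eqref{eq:horizon} and \eqref{eq:boundary},
\[
\frac{\RI(\pi_n)}\kappa\ge\Eb\Big[\Big(\partial_qf-\frac12f^2\Big)\big(y(t_0),X_i(t)/x_i\big)\Big]-o(1).
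\]
Finally, $\Eb|X_i(t)/x_i-q_i(t)|\le(\EE V_\Sigma+\Eb L_\Sigma)/m\to0$, so the claim follows from \eqref{eq:conv}.
\end{proof}

\subsection{The cost of sampling}

\begin{lemma}\label{lem:samp}
Suppose that the $\pi_n$ are sampling policies. For every continuous function $b$ on $[0,\infty)$ with values in a compact subset of $(0,\infty)$,
\[
\liminf_n\frac{\RS(\pi_n)}{2\kappa\log n}\ge\EE\Big[\frac{\one\{\hat q<b(\hat y)\}}{b(\hat y)^2}\Big].
\]
\end{lemma}

\begin{proof}
Fix $\eta>0$ and $t_0$. Write $b=b(y(t_0))$ and
\[
\tau_i=\Big\lceil\frac{(1+2\eta)^2b^2x_i^2}{2\sigma_i^2\log n}\Big\rceil\asymp\frac{x^2}{\log n}.
\]
Call server $i$ \emph{stale} at a slot $t$ of the window if $t-\tau_i\ge t_0$ and $i$ is not sampled in slots $t-\tau_i+1,\dots,t$. We first show that a stale server rarely has a short queue.

Condition on $\mathcal F_{t_0}$, which fixes $\tau_i$, and let $t\ge t_0+\tau_i$. Let $\Theta$ consist of the seed, all arrivals, and all services except $S_i(t-\tau_i),\dots,S_i(t-1)$. These services cannot affect the dispatcher until it samples $i$ after slot $t-\tau_i$. Hence $\Theta$ determines whether $i$ is stale at $t$. If it is, then $\Theta$ also determines
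\[
\beta=Q_i(t-\tau_i)+\sum_{s=t-\tau_i}^{t-1}A(s)Y_i(s)-\mu_i\tau_i .
\]
The sum $\xi=\sum_{s=t-\tau_i}^{t-1}(S_i(s)-\mu_i)$ is independent of $\Theta$, and the queue dynamics give $Q_i(t)\ge\beta-\xi$ and $L_i\ge\xi-\beta$. On the event that $i$ is stale there are two cases.

\smallskip
\textbf{Case 1: $\beta>(1+\eta)bx_i$.} By Chebyshev's inequality,
\[
\PP(q_i(t)<b\mid\Theta)\le\frac{\sigma_i^2\tau_i}{(\eta bx_i)^2}\le\frac C{\log n}.
\]

\textbf{Case 2: $\beta\le(1+\eta)bx_i$.} Then $\beta\le\rho\sigma_i\sqrt{2\tau_i\log n}$, where $\rho=(1+\eta)/(1+2\eta)<1$. By the Berry--Esseen theorem and $x/n\to\infty$, for large $n$,
\[
\PP\Big(\xi\ge\sigma_i\sqrt{\tau_i}\big(\rho\sqrt{2\log n}+1\big)\Big)\ge n^{-\rho^2-o(1)}-\frac{C\sqrt{\log n}}x\ge n^{-\rho}.
\]
Therefore $\EE[L_i\mid\Theta]\ge\sigma_i\sqrt{\tau_i}\,n^{-\rho}$.

\smallskip
Combining the two cases,
\[
\PP\big(i\text{ is stale at }t,\ q_i(t)<b\big)\le\frac C{\log n}+\frac{Cn^\rho\sqrt{\log n}}x\,\EE L_i .
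\]
By \eqref{eq:idle} and $w_i\le C/n$, the average of the right side over $(t_0,t,i)$ tends to zero.

If server $i$ is sampled $N_i$ times in the window, then it is stale in all but at most $(N_i+1)\tau_i$ of the window's slots. By \eqref{eq:scales}, $1/\tau_i=(1+o(1))\,2\kappa w_i\log n/((1+2\eta)^2b^2)$, and $n/B=o(\kappa)$. Summing over $i$, averaging over $t_0$ and using \eqref{eq:horizon}, we get
\[
\frac{\RS(\pi_n)}{2\kappa\log n}\ge\frac{\Eb\big[b^{-2}\one\{i\text{ is not stale at }t\}\big]}{(1+2\eta)^2}-o(1)
\ge\frac{\Eb\big[b^{-2}\one\{q_i(t)<b\}\big]}{(1+2\eta)^2}-o(1).
\]
The function $(y,q)\mapsto b(y)^{-2}\one\{q<b(y)\}$ is lower semicontinuous. Apply \eqref{eq:conv} and let $\eta\downarrow0$.
\end{proof}

\subsection{Minimizing the cost}

\begin{lemma}\label{lem:extremal}
Let $\xi\ge0$ be a random variable with $\EE\xi\le z$, where $z>0$.
\begin{itemize}
\item[(a)] If $\xi$ has density $\psi^2$, with $\psi\ge0$ in the Sobolev space $H^1(\mathbb R)$, then $2\int(\psi')^2\ge8a^3/(27z^2)$. Equality holds if and only if $\xi$ has the law of $z\,\Xi_{\mathrm I}$.
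\item[(b)] We have $\sup_{b>0}\PP(\xi<b)/b^2\ge4/(9z^2)$. Equality holds only if $\xi$ has the law of $z\,\Xi_{\mathrm S}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By scaling we may take $z=2a/3$. The function $\psi$ is continuous, so $\psi(0)=0$. The operator $-d^2/du^2+u$ on $(0,\infty)$ with a Dirichlet condition has lowest eigenvalue $a$. This eigenvalue is simple, with eigenfunction $\Ai(u-a)$ \cite{VS}. Hence $\int(\psi')^2+\EE\xi\ge a$, and $2\int(\psi')^2\ge2a/3=8a^3/(27z^2)$. Equality forces $\psi$ to be the normalized eigenfunction. Conversely, that function minimizes the Rayleigh quotient among its dilations. This gives $\EE\xi=2\int(\psi')^2$, so both equal $2a/3$.

(b) Let $r>0$ be the supremum, which we may assume to be finite. Then
\[
z\ge\int_0^\infty\PP(\xi\ge b)\,db\ge\int_0^\infty(1-rb^2)^+db=\frac2{3\sqrt r}.
\]
Equality forces $\PP(\xi<b)=\min\{1,4b^2/(9z^2)\}$ for all $b>0$.
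\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Lemma \ref{lem:workload} gives $\gamma\ge0$ and $\hat y>0$ almost surely. Suppose that $\theta<\infty$. We claim that
\begin{equation}\label{eq:claim}
\theta\ge\EE\,\hat y^{-2},\quad\text{with equality only if, given $\hat y$, $\hat q$ has the law of $\hat y\,\Xi$.}
\end{equation}

\textbf{Information.} Let $c=8a^3\theta/27$. Applying Lemma \ref{lem:info} to all multiples of $f$ gives $(\EE\,\partial_qf)^2\le2c\,\EE f^2$, where functions are evaluated at $(\hat y,\hat q)$. By the Riesz representation theorem, there is a function $g$ with $\EE g^2\le2c$ and $\EE\,\partial_qf=\EE[gf]$ for all $f\in C_c^\infty(\mathbb R^2)$.

Take $f(y,q)=f_1(y)f_2(q)$, with $f_2$ in a countable dense family. We find that, for almost every value $y$ of $\hat y$, the conditional law $\nu_y$ of $\hat q$ has distributional derivative $-g(y,\cdot)\nu_y$. This derivative is a finite measure, so $\nu_y$ has a density $p$. Then $p'=-gp$ is integrable, so $p$ is absolutely continuous. Since $|(\sqrt{p+\eta})'|\le|g|\sqrt p/2$ for all $\eta>0$, the function $\psi=\sqrt p$ is in $H^1(\mathbb R)$, and $4\int(\psi')^2\le\EE[g^2\mid\hat y=y]$. Lemmas \ref{lem:workload} and \ref{lem:extremal}(a) now give $\frac12\EE[g^2\mid\hat y]\ge8a^3/(27\hat y^2)$. Taking expectations proves \eqref{eq:claim}, including the equality case.

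\textbf{Sampling.} Lemma \ref{lem:samp} gives $\frac49\theta\ge\EE[b(\hat y)^{-2}\one\{\hat q<b(\hat y)\}]$. By almost sure approximation and Fatou's lemma, this extends to Borel functions $b$ with values in a compact subset of $(0,\infty)$. Let $b(y)$ maximize $\PP(\hat q<b\mid\hat y=y)/b^2$ over the first $k$ positive rationals, and let $k\to\infty$. Monotone convergence gives
\[
\frac49\theta\ge\EE\Big[\sup_{b>0}\frac{\PP(\hat q<b\mid\hat y)}{b^2}\Big].
\]
Now \eqref{eq:claim} follows from Lemmas \ref{lem:workload} and \ref{lem:extremal}(b).

\smallskip
In both cases, \eqref{eq:claim}, Lemma \ref{lem:workload} and Jensen's inequality yield
\[
\theta\ge\EE\,\hat y^{-2}=\EE\,\Phi(\Gamma)\ge\Phi(\EE\Gamma)\ge\Phi(\gamma).
\]
If $\theta=\Phi(\gamma)$, then $\Gamma=\gamma$ almost surely, because $\Phi$ is strictly convex and strictly decreasing. Equality also holds in \eqref{eq:claim}. This identifies the law of $(\hat y,\hat q)$ for every convergent subsequence, and proves Theorem \ref{thm:shape}.
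\end{proof}

\section{Proof of the upper bounds}\label{sec:upper}

Fix $\gamma>0$, then $0<\delta<\min\{\gamma/5,1/\gamma,1/3\}$, and then a sufficiently small $h\in(0,\delta/2)$. In this section, constants $C$ may depend on $\gamma$ and $\delta$ but not on $h$, and all bounds are for $n$ large enough given $\gamma,\delta,h$. We construct policies with
\begin{equation}\label{eq:goal}
\limsup_nD\le1+\gamma+\delta+C\sqrt h,\qquad
\limsup_n\frac RK\le(1+\delta)\Big(\Phi(\gamma-4\delta)+3\delta^2+C\sqrt h\Big).
\end{equation}
This suffices. There is nothing to prove if $\theta=0$. Otherwise, take any $\gamma>\Phi^{-1}(\theta)$. If first $\delta$ and then $h$ are small, the policies respect the budget $r_n$ for large $n$, and the bound on $D$ is as close to $1+\gamma$ as we wish.

\subsection{Two building blocks}

The first lemma lets us treat the arrivals as divisible. It is a variant, for batches of varying size, of the chairman assignment problem \cite{Tijdeman}.

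\begin{lemma}\label{lem:route}
Let $\boldsymbol\rho(s)$ be probability vectors with $\rho_i(s)\le c/n$, and let $d_i(t)=\sum_{s<t}A(s)(\rho_i(s)-Y_i(s))$. If the batch of each slot $t$ is sent to a server with the largest $d_i(t)$, then $d_i(t)\le(4c+3)nA_{\max}$ for all $i$ and $t$.
\end{lemma}

The proof is given in Appendix \ref{app:route}. For a vector $\mathbf u$ with $\max_i|u_i|\le\mu_{\min}/4$, to \emph{route with correction} $\mathbf u$ means to use this rule with
\begin{equation}\label{eq:shares}
\rho_i=\frac{\mu_i-\epsilon/n+u_i-u_\Sigma/n}{n\lambda}.
\end{equation}
These shares are nonnegative, sum to one, and are at most $C/n$.

The second lemma contains the only substantial difference between our two policies. Define
\[
\Te=\Big\lceil\frac{hm}\epsilon\Big\rceil\asymp hnx^2,\qquad
\Tl=\Big\lceil\frac{4m}{\delta\mu_{\min}}\Big\rceil=o(x^2),\qquad
\tau=\Big\lceil\frac{x^2}{\log^2n}\Big\rceil .
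\]
A \emph{tracking phase} lasts $\Te-\Tl$ slots. We count time from its start and put $\tilde S_i(t)=\sum_{s<t}(S_i(s)-\mu_i)$. The slots $k\tau$, $k\ge0$, of the phase are its \emph{reviews}. There are $O(n\log^2n)$ of them.

\begin{lemma}\label{lem:targets}
For each of the two costs and each $z\in[\delta,1/\delta]$, there are a feedback scheme for a tracking phase and random vectors $\mathbf Z(k)$ such that the dispatcher knows $\mathbf Z(k)+\tilde{\mathbf S}(k\tau)$ after review $k$. The vectors depend only on the seed and on the services in the phase. Uniformly in $z$, $i$ and $k$:
\begin{itemize}
\item[(a)] $Z_1(k),\dots,Z_n(k)$ are independent, $\EE Z_i(k)\le(z+o(1))x_i$, and $\PP(|Z_i(k)|>ux)\le2e^{-u^2/C}$ for all $u>0$;
\item[(b)] $\EE(Z_i(k)^-)^2\le Cx^2n^{-1-\delta/2}$;
\item[(c)] the expected cost of the phase is at most $(1+\delta+o(1))K\Te/z^2$.
\end{itemize}
Here the cost is the number of samples, or $\log2$ times the number of bits of prefix-free feedback.
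\end{lemma}

The proof is given in Appendix \ref{app:targets}. One should think of $Z_i(k)$ as the queue length that server $i$ would have if the dispatcher could move jobs instantly.

\subsection{The policy}

The policy repeats the following cycle. Steps 2--4 form an \emph{epoch} of exactly $\Te$ slots. Each epoch uses its own independent part of the seed, and restarts the counters of Lemma \ref{lem:route}.
\begin{enumerate}
\item \emph{Refill.} The dispatcher learns whether $y\ge\gamma$. If not, it sends all jobs to server $1$ for a round of $\lfloor\delta x/A_{\max}\rfloor$ slots, and then repeats this step.
\item \emph{Report.} It learns integers $g_i\ge0$ with $\delta xg_i\le Q_i$, whose sum is as large as possible subject to $g_\Sigma\le n/\delta^2$. It sets $z=\delta g_\Sigma/n-2\delta$, so that
\begin{equation}\label{eq:z}
\delta\le\min\{y,1/\delta\}-3\delta\le z\le1/\delta .
\end{equation}
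\item \emph{Level.} For $\Tl$ slots it routes with correction $u_i=((z+2\delta)x-\delta xg_i)/\Tl$. Here $u_\Sigma=0$ and $|u_i|\le m/(\delta\Tl)\le\mu_{\min}/4$.
\item \emph{Track.} It runs the scheme of Lemma \ref{lem:targets}. Let $P_i(0)=0$ and
\[
P_i((k+1)\tau)=Z_i(k)+\tilde S_i(k\tau)-zx,
\]
with linear interpolation in between. In slot $t$ of the phase it routes with correction $u_i(t)=P_i(t+1)-P_i(t)$, which it knows by then. If some $|u_i(t)|$ exceeds $\mu_{\min}/4$, the epoch \emph{fails}, and the correction $\mathbf 0$ is used for the rest of it.
\end{enumerate}

A refill round admits at most $\delta m$ jobs. So if a refill has any rounds, then $y\le\gamma+\delta$ throughout it, including at its end. In each slot of a round $Q_1$ increases by at least $A-S_1$. By Wald's identity, applied to the number of rounds truncated at any integer, the expected number of rounds is at most
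\[
\frac{(\gamma+\delta)m}{\lfloor\delta x/A_{\max}\rfloor(n\lambda-\mu_1)}\le C .
\]
Each test of $y\ge\gamma$ takes $n$ samples or one bit. The report takes $n$ samples or $O(n)$ bits, since it has at most $2^{n+n/\delta^2}$ possible values. Thus Steps 1 and 2 have expected duration $O(x)=o(\Te)$ and expected cost $O(n)=o(K\Te)$.

\subsection{Unused service in an epoch}

\begin{lemma}\label{lem:epoch}
Let $L_i$ be the unused service of server $i$ in an epoch. Conditionally on the earlier history, and uniformly in it, $\|L_\Sigma\|\le Ch^{3/2}m$.
\end{lemma}

\begin{proof}
Put $Z_i(-1)=zx$. Between reviews $k$ and $k+1$,
\[
\tau|u_i|\le|Z_i(k)|+|Z_i(k-1)|+\big|\tilde S_i(k\tau)-\tilde S_i((k-1)^+\tau)\big| .
\]
By Lemma \ref{lem:targets}(a), Hoeffding's inequality and $n\le x$, the epoch fails with probability at most $Cn^3\exp(-\tau^2/(Cx^2))\le e^{-x}$. Since $L_\Sigma\le nS_{\max}\Te=O(x^4)$, failure contributes $o(1)$ to $\|L_\Sigma\|$. The pathwise bounds below are on the event that the epoch does not fail.

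Count time from the start of the epoch, and let $W_i(t)=Q_i(0)+\sum_{s<t}(A(s)Y_i(s)-S_i(s))$. Lindley's recursion gives $L_i=\max_{t\le\Te}W_i(t)^-$. By Lemma \ref{lem:route} and \eqref{eq:shares},
\begin{equation}\label{eq:net}
W_i(t)\ge Q_i(0)+\sum_{s<t}\Big(u_i(s)-\frac{u_\Sigma(s)}n+\mu_i-S_i(s)\Big)-\frac{\epsilon t}n+M_i(t)-Cn,
\end{equation}
where $M_i(t)=\sum_{s<t}(A(s)-n\lambda)\rho_i(s)$. The process $M_i$ is a martingale whose increments are bounded by $C$ and have conditional variance at most $C/n$. Call a term \emph{negligible} if its largest absolute value over time has $L^2$-norm $o(x)$, uniformly in $i$. The term $Cn$ is negligible.

During Step 3 we have $u_\Sigma=0$. The quantity $Q_i(0)+\sum_{s<t}u_i(s)$ stays nonnegative, and ends at a value of at least $(z+2\delta)x$. All other terms of \eqref{eq:net} are negligible during this step, by Doob's inequality and $\Tl=o(x^2)$. Hence so is $W_i^-$.

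For Step 4, let $X_i(t)=zx+P_i(t)-\tilde S_i(t)$. Since $\epsilon\Te/n\le\delta x$, inequality \eqref{eq:net} gives, up to a negligible term,
\begin{equation}\label{eq:net2}
W_i(\Tl+t)\ge\delta x+X_i(t)-\frac{X_\Sigma(t)-zm}n-\frac{\tilde S_\Sigma(t)}n+M_i(\Tl+t).
\end{equation}
For $k\tau\le t\le(k+1)\tau$, the vector $\mathbf X(t)$ is a convex combination of $\mathbf Z(k-1)$ and $\mathbf Z(k)$, plus an error whose $i$-th coordinate is bounded by
\[
\Omega_i=\max_k\max_{0\le s\le2\tau}\big|\tilde S_i(k\tau+s)-\tilde S_i(k\tau)\big| .
\]
There are $O(n\log^2n)$ reviews, so
\begin{align*}
\|\Omega_i\|&\le C\sqrt{\tau\log n}=o(x),\\
\big\|\max_kZ_i(k)^-\big\|^2&\le Cx^2n^{-\delta/2}\log^2n=o(x^2),\\
\big\|\max_k(Z_\Sigma(k)-zm)^+\big\|&\le o(m)+Cx\sqrt{n\log n}=o(nx).
\end{align*}
The first bound is the maximal form of Hoeffding's inequality. The second follows from Lemma \ref{lem:targets}(b). The third holds because, by Lemma \ref{lem:targets}(a), $Z_\Sigma(k)$ is a sum of independent sub-Gaussian variables with total mean at most $(z+o(1))m$. Thus $X_i^-$ and $(X_\Sigma-zm)^+/n$ are negligible. By \eqref{eq:net2},
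\[
\|L_i\|\le\|(M_i^*-\delta x)^+\|+o(x),\qquad\text{where }M_i^*=\max_t|M_i(t)|+\max_t\frac{|\tilde S_\Sigma(t)|}n .
\]
Both $M_i$ and $\tilde S_\Sigma/n$ are martingales with increments bounded by $C$ and predictable variation at most $C\Te/n\le Chx^2$. The Burkholder--Rosenthal inequality \cite[Theorem 2.11]{HH} bounds the sixth moment of the maximum of such a martingale by $C((hx^2)^3+1)$. Hence
\[
\|(M_i^*-\delta x)^+\|^2\le\frac{\EE(M_i^*)^6}{(\delta x)^4}\le Ch^3x^2 .
\]
Summing the resulting bounds on $\|L_i\|$ over $i$ proves the lemma.
\end{proof}

\subsection{Drift of the total backlog}

Let $y_k\ge\gamma$ be the value of $y$ at the start of epoch $k$. At the end of that epoch it is $y_k'=y_k+\zeta+L_\Sigma/m$, where $\zeta$ is the sum of $(A-S_\Sigma)/m$ over the epoch. The variable $\zeta$ is independent of the earlier history, and
\[
\EE\zeta=-h+o(1),\qquad\EE\zeta^2=2h+h^2+o(1),\qquad\EE|\zeta|^3\le Ch^{3/2}.
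\]
If $y_k'\ge\gamma$, then $y_{k+1}=y_k'$. Otherwise $y_{k+1}\in[\gamma,\gamma+\delta]$.

We first bound the delay. Let $G_1(y)=\frac12((y-\gamma-\delta)^+)^2$. Then $G_1(y_{k+1})=G_1(y_k')$, and $G_1(y+u)\le G_1(y)+G_1'(y)u+u^2/2$ for all $y$ and $u$. By Lemma \ref{lem:epoch},
\[
\EE G_1(y_{k+1})-\EE G_1(y_k)\le-h(1-C\sqrt h)\,\EE(y_k-\gamma-\delta)^++h(1+C\sqrt h).
\]
Summing over $k<N$ shows that $\EE y_N=O(\sqrt N)$ as $N\to\infty$, and that
\begin{equation}\label{eq:mean}
\limsup_{N\to\infty}\frac1N\sum_{k<N}\EE y_k\le1+\gamma+\delta+C\sqrt h .
\end{equation}

We now bound the cost. Let $G_2$ be constant on $(-\infty,\gamma-\delta]$, with $G_2'(y)=\Phi(y-3\delta)-\Phi(\gamma-4\delta)$ for $y\ge\gamma-\delta$. The function $G_2$ is nonincreasing, both $G_2$ and $G_2'$ are Lipschitz, and $G_2'''$ is bounded on $(\gamma-\delta,\infty)$. So, at any $y\ge\gamma$, the second-order Taylor expansion of $G_2(y+u)$ has remainder at most $C|u|^3$ for all real $u$. By \eqref{eq:Phi},
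\[
G_2''(y)-G_2'(y)=\Phi(\gamma-4\delta)-(y-3\delta)^{-2}\qquad\text{for }y\ge\gamma .
\]
Since $y_{k+1}\ge y_k+\zeta$, it follows that
\[
\EE G_2(y_{k+1})-\EE G_2(y_k)\le h\Big(\Phi(\gamma-4\delta)-\EE(y_k-3\delta)^{-2}+C\sqrt h\Big).
\]
As $\EE|G_2(y_N)|=O(\sqrt N)$, summing over $k<N$ gives
\begin{equation}\label{eq:inverse}
\limsup_{N\to\infty}\frac1N\sum_{k<N}\EE(y_k-3\delta)^{-2}\le\Phi(\gamma-4\delta)+C\sqrt h .
\end{equation}

The first $T$ slots lie within the first $\lceil T/\Te\rceil$ cycles. At each slot of epoch $k$ the mean of $y$ is at most $\EE y_k+Ch^{3/2}$, by Lemma \ref{lem:epoch}. A refill contributes $o(\Te)$ to the expected sum of $y$. So \eqref{eq:mean} gives the first bound in \eqref{eq:goal}.

By \eqref{eq:z} and $\delta<1/3$, we have $z^{-2}\le(y_k-3\delta)^{-2}+3\delta^2$ in epoch $k$. By Lemma \ref{lem:targets}(c), the expected cost of cycle $k$ is therefore at most
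\[
(1+\delta+o(1))\,K\Te\big(\EE(y_k-3\delta)^{-2}+3\delta^2\big).
\]
Together with \eqref{eq:inverse}, this gives the second bound in \eqref{eq:goal}. The proofs of Theorems \ref{thm:info} and \ref{thm:samp} are complete. \qed

\section{Conclusion}

For many heterogeneous servers with slack $\epsilon=o(1/n)$, and under the bounds \eqref{eq:ass}, we found the least feedback entropy and the least sampling rate needed for each delay ratio. The two costs follow the same curve, and each forces its own distribution of queue lengths. Our policies rely on known parameters and on memory, and the entropy-optimal one relies on a joint encoder. We have not determined the exact tradeoff when the servers must encode separately, when server-initiated messages are counted regardless of their content, or when $n$ is fixed.

\appendix

\section{Proof of Lemma \ref{lem:route}}\label{app:route}

Let $b=nA_{\max}$. The $d_i$ sum to zero, so the largest is nonnegative. Only the chosen one can decrease, so $d_i\ge-b$ for all $i$ at all times. Hence $\sum_id_i^+\le nb$. In particular, at most $n/(2c)$ servers have $d_i>2cb$, and
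\[
\Psi:=\sum_i\big(d_i-(2c+1)b\big)^+\le nb .
\]
Call a slot \emph{high} if it starts with $\max_id_i\ge(2c+2)b$. In a high slot, subtracting $A$ from the largest $d_i$ lowers $\Psi$ by $A$. Adding the amounts $A\rho_i\le b$ affects $\Psi$ only through servers with $d_i>2cb$, and so raises it by at most $A/2$. A run of consecutive high slots therefore carries at most $2nb$ jobs, and during it each $d_i$ grows by at most $2cb$. After a slot that is not high we have $\max_id_i\le(2c+3)b$. The bound follows. \qed

\section{Proof of Lemma \ref{lem:targets}}\label{app:targets}

\subsection{Sampling}

The scheme staggers the samples, and gives each server a safety stock that grows like the square root of the time since its last sample. Let
\[
J_i=\Big\lfloor\frac{z^2}{(1+\delta)\KS w_i\tau}\Big\rfloor
=\Big\lfloor\frac{9z^2x_i^2}{8(1+\delta)\sigma_i^2\tau\log n}\Big\rfloor\asymp\log n .
\]
Draw independent offsets $\phi_i$, uniform on $\{0,\dots,J_i-1\}$, and set $j_i(k)=(k+\phi_i)\bmod J_i$. All servers are sampled at review $0$. Afterwards, server $i$ is sampled at review $k$ if $j_i(k)=0$. Define
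\[
Z_i(k)=\sigma_i\sqrt{2(1+\delta)j_i(k)\tau\log n}-\Delta_i(k),\qquad
\Delta_i(k)=\tilde S_i(k\tau)-\tilde S_i\big((k-j_i(k))^+\tau\big).
\]
Server $i$ was last sampled at review $(k-j_i(k))^+$, so the dispatcher knows $Z_i(k)+\tilde S_i(k\tau)$.

The $Z_i(k)$ are independent across $i$. Since $j_i(k)$ is uniform,
\[
\EE Z_i(k)\le\tfrac23\sigma_i\sqrt{2(1+\delta)J_i\tau\log n}\le zx_i .
\]
The safety stock is at most $Cx$. Given $\phi_i$, the variable $\Delta_i(k)$ is a sum of at most $j_i(k)\tau\le Cx^2$ independent, bounded, centered terms. So Hoeffding's inequality completes the proof of (a).

For (b), condition on $j_i(k)=j$. If $j=0$, then $Z_i(k)=0$. Otherwise the safety stock is $s=\sigma_i\sqrt{2(1+\delta)j\tau\log n}=o(j\tau)$, and Bernstein's inequality gives
\[
\PP(\Delta_i(k)>s)\le\exp\Big(-\frac{s^2}{2(\sigma_i^2j\tau+S_{\max}s/3)}\Big)=n^{-1-\delta+o(1)}.
\]
We have $(Z_i(k)^-)^2\le\Delta_i(k)^2\,\one\{\Delta_i(k)>s\}$, and every moment of $\Delta_i(k)/x$ is bounded. H\"older's inequality with a large enough exponent gives (b).

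The expected number of samples is at most $n+(\Te/\tau)\sum_i1/J_i=(1+\delta+o(1))\KS\Te/z^2$. This is (c).

\subsection{Information}

We use the rejection sampling lemma of Harsha, Jain, McAllester and Radhakrishnan \cite{HJMR}. \emph{Let $P$ and $P'$ be laws on a finite set, such that the relative entropy of $P'$ with respect to $P$ is $d<\infty$ bits. Given an i.i.d.\ sequence with law $P$ and auxiliary randomness, one can select an index whose element has law exactly $P'$. In a fixed prefix-free code for the integers, the index has expected length at most $d+2\log_2(d+1)+C_0$ bits, where $C_0$ is a universal constant.}

By Lemma \ref{lem:extremal}(a), after cutting off and rescaling the Airy eigenfunction, there is a nonnegative $\psi\in C^1(\mathbb R)$ with compact support in $(0,\infty)$ such that
\[
\int\psi^2=1,\qquad\int u\,\psi(u)^2du=1,\qquad2\int(\psi')^2\le(1+\delta)\frac{8a^3}{27}.
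\]
Let $p_i$ be the law on the integers with $p_i(j)$ proportional to $\psi(j/(zx_i))^2$, and let $p=p_1\otimes\dots\otimes p_n$. The vector $\mathbf Z(0)$ is drawn from $p$ using the seed.

Let $\boldsymbol\xi(k)$ be the vector of total potential services between reviews $k-1$ and $k$. Suppose inductively that $\mathbf Z(k-1)$ has law $p$ and is independent of the services from review $k-1$ on. At review $k$ the encoder computes $\mathbf V=\mathbf Z(k-1)-\boldsymbol\xi(k)$. It draws a \emph{simulated record} $\hat{\boldsymbol\xi}(k)$ from the conditional law of $\boldsymbol\xi(k)$ given $\mathbf V$, and sets
\[
\mathbf Z(k)=\mathbf V+\hat{\boldsymbol\xi}(k).
\]
The draw is made by selecting an index, as above, in a fresh sequence of independent copies of $\boldsymbol\xi(k)$ contained in the seed. This index is the feedback.

The pairs $(\mathbf V,\hat{\boldsymbol\xi}(k))$ and $(\mathbf V,\boldsymbol\xi(k))$ have the same law. So $\mathbf Z(k)$ again has law exactly $p$, and it is independent of later services. In particular $0\le Z_i(k)\le Cx$ and $\EE Z_i(k)=(z+o(1))x_i$, which gives (a) and (b). The dispatcher knows
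\[
\mathbf Z(k)+\tilde{\mathbf S}(k\tau)=\mathbf Z(0)+\sum_{l=1}^k\big(\hat{\boldsymbol\xi}(l)-\tau\boldsymbol\mu\big).
\]

It remains to prove (c). The mean relative entropy at one review is $\II(\boldsymbol\xi(k);\mathbf V)=\sum_i\II(\xi_i(k);V_i)$. Fix $i$. Let $Z$ have law $p_i$, and let $S,S^{(1)},S^{(2)},\dots$ be copies of $S_i(0)$, with all these variables independent. Then
\begin{equation}\label{eq:KV}
\II(\xi_i(k);V_i)=\HH(V_i)-\HH(Z)=\sum_{r=1}^\tau\II\big(S^{(r)};Z-S^{(1)}-\dots-S^{(r)}\big)\le\tau\,\II(S;Z-S).
\end{equation}
The last step is data processing; this monotonicity of entropy increments goes back to \cite{KV}. Moreover,
\[
\II(S;Z-S)=\sum_{j\in\mathbb Z}\Ent\big(p_i(j+S)\big),\qquad\text{where }\Ent(X)=\EE[X\log X]-\EE X\log\EE X .
\]
Write $\ell=zx_i$, $u=j/\ell$ and $\Psi=\psi(u+S/\ell)$. Then $\Psi=\psi(u)+S\psi'(u)/\ell+o(1/\ell)$, uniformly in $j$. We claim that, also uniformly in $j$,
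\begin{equation}\label{eq:ent}
\Ent(\Psi^2)=\frac{2\sigma_i^2\psi'(u)^2+o(1)}{\ell^2}.
\end{equation}

\textbf{Case 1: $\psi(u)\ge\ell^{-1/2}$.} Then $\Psi/\psi(u)=1+O(\ell^{-1/2})$. A second-order expansion gives
\[
\Ent(\Psi^2)=(1+o(1))\frac{\Var(\Psi^2)}{2\,\EE\Psi^2}=(2+o(1))\Var\Psi,
\]
and \eqref{eq:ent} follows.

\textbf{Case 2: $\psi(u)<\ell^{-1/2}$.} The derivative of a nonnegative $C^1$ function vanishes at its zeros. By compactness, $\psi'(u)=o(1)$ uniformly in this case. Let $c=\max\Psi$, which we may assume to be positive. For $r\in[0,1]$, the bound $\log r\le r-1$ gives $r^2\log r^2-r^2+1\le3(1-r)^2$. Hence
\[
0\le\Ent(\Psi^2)\le\EE\Big[\Psi^2\log\frac{\Psi^2}{c^2}-\Psi^2+c^2\Big]\le3\,\EE(c-\Psi)^2=o(\ell^{-2}),
\]
and \eqref{eq:ent} follows again.

\smallskip
Only $O(\ell)$ values of $j$ contribute to the sum. The functional $\Ent$ is homogeneous of degree one, and $\sum_j\psi(j/\ell)^2=(1+o(1))\ell$. So \eqref{eq:ent} and \eqref{eq:scales} give
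\[
\II(S;Z-S)=(1+o(1))\frac{2\sigma_i^2}{z^2x_i^2}\int(\psi')^2\le(1+\delta+o(1))\frac{\KI w_i}{z^2}.
\]
By \eqref{eq:KV}, the mean relative entropy per review is at most $(1+\delta+o(1))\KI\tau/z^2$. This bound has order $n/\log^2n$, which diverges. By Jensen's inequality, the logarithmic and constant terms in the code length are then absorbed in the $o(1)$. At most $\Te/\tau$ reviews send an index, which proves (c). \qed

\end{document}
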